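# Conformal Prediction with Debiased Threshold Ridge Regression: When the Interval Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction with debiased threshold ridge regression is usually described as an interval around the fitted value. We ask whether it is an interval at all. For isotropic Gaussian data with $p/n\to\gamma$, we determine the prediction set on the whole real line. Its shape is governed by $D(v)$, the degrees of freedom per observation that the estimator would have if the noise variance were $v$. Each simple solution of $D(v)=1$ above the true variance adds two intervals of explicit length at distance of order $\sqrt n$. When the true variance equals the largest solution and that solution is simple, the set has length of order $n^{1/3}$, although the prediction error stays bounded. It then contains either all the observed responses or none of them. Both phenomena occur for every $\gamma<2$, neither occurs for $\gamma\ge2$, and the debiasing step alone can cause them. We also prove a local length formula for every estimator that depends on the data through their Gram matrix, with no condition on stability, covariance or dimension.

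## 1 Introduction

Conformal prediction guarantees coverage for any symmetric fitting procedure, so the procedure can be chosen for efficiency alone. The paper *Conformal Prediction with Model-Aware Debiasing*, cited below as [MAD], uses this freedom to add a bias correction to threshold ridge regression. It treats the resulting set as an interval whose width is twice a residual quantile, and compares it with the oracle band when the estimator is consistent.

However, full conformal prediction refits the model at every trial response. As the trial value moves, coefficients cross the threshold, and each crossing tends to move the test prediction in the same direction. Debiasing amplifies this motion. Can the prediction keep pace with the trial value, and what does the conformal set look like if it does? We answer this question when $p$ is proportional to $n$. Our contributions are as follows:

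- For a large class of estimators, the expected length of the set near the true mean tends to the oracle length divided by the cosine between the residuals and the noise (Theorem 1).

- For threshold ridge regression, with or without debiasing, we find the number, locations and lengths of all pieces of the set (Theorem 2). In the window where one piece becomes three, we obtain a scaling limit of size $n^{1/3}$ (Theorem 3).

- Splitting is possible if and only if $\lim p/n<2$. At every such ratio, there are problems in which debiasing turns one bounded interval into three intervals, or into a set of diverging length (Theorem 4).

### 1.1 Related works

Threshold ridge regression was studied by Shao & Deng (2012), debiased by Zhang & Politis (2022), and conformalized in [MAD] and by Wu et al. (to appear). Burnaev & Vovk (2014) analyzed conformalized ridge regression in fixed dimension, and Lei et al. (2018) obtained oracle approximations under stability and consistency. Lei (2019) gave conditions for the LASSO conformal set to be an interval. Conformal sets are known to be disconnected in some examples; see Feng (2026).

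The closest work is that of Gibbs & Candès (2025), who characterized residuals and training-conditional coverage in proportional dimensions for convex, $\ell_2$-regularized regression. They allow non-Gaussian data, and their leave-one-out representation already contains our factor $1/(1-D)$ for ordinary ridge regression. Clarté & Zdeborová (2024) treated leave-one-out scores of convex estimators by message passing, and Amann (2025) gave a shortcut formula for stable scores. These analyses rely on convexity or stability. Ours covers discontinuous estimators and is uniform over all trial values, including those large enough to change the whole fit. To our knowledge, the splitting transition, its critical scale and the ratio 2 are new.

We borrow several ideas. The degrees of freedom of hard thresholding were computed by Mazumder et al. (2011). Tibshirani (2015) and Janson et al. (2015) showed that degrees of freedom can exceed the sample size. Expected length as an integral of inclusion probabilities is due to Pratt (1961). Conditioning a rotation-invariant matrix on a few vectors is standard in message passing (Rangan et al., 2019).

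### 1.2 Organization

Section 2 fixes the setting, Section 3 states the theorems, and Section 4 evaluates them in an example. Section 5 discusses limitations. Appendix A contains the lemmas, and Appendix B proves the theorems.

## 2 Preliminaries

### 2.1 Notation

Let $N=n+1$. The $N\times p$ matrix $\mathbf X$ has rows $X_1,\dots,X_n$ and the test covariate $x=X_N$. Write $\mu=x^\top\boldsymbol\beta$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $G$ denotes a standard normal variable. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. We enlarge the probability space by independent randomization when needed.

**A1** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$, and $Y_i=X_i^\top\boldsymbol\beta+\epsilon_i$, where the $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design, with $\sigma>0$.

**A2** The estimator $\hat{\boldsymbol\theta}$ is a measurable function of $(\mathbf X^\top\mathbf X,\mathbf X^\top\mathbf y,\mathbf y^\top\mathbf y)$.

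Under A1 the oracle band has length $2z\sigma$. Assumption A2 requires no continuity. It covers ridge regression and its thresholded and debiased versions, the LASSO, best subset selection and gradient descent, including tuning by generalized cross-validation.

### 2.2 Conformal prediction

For a trial value $y$, fit $\hat{\boldsymbol\theta}^y$ to $\mathbf y=(Y_1,\dots,Y_n,y)^\top$ and put $\mathbf e^y=\mathbf y-\mathbf X\hat{\boldsymbol\theta}^y$. Let $Q^y$ be the $\lceil(1-\alpha)N\rceil$-th smallest of $|e_1^y|,\dots,|e_n^y|$. The full conformal set is
$$\hat C=\{y:|e_N^y|\le Q^y\}.$$

**Proposition 1** (Vovk et al., 2005). *For exchangeable data and a permutation-invariant estimator, $P(Y_N\in\hat C)\ge1-\alpha$.*

Every step of the fit, including thresholding, is repeated at each $y$. Thus Proposition 1 holds in all our examples.

## 3 The length and shape of the conformal set

The trial value $y=\mu+u$ corresponds to the noise vector $\boldsymbol\varepsilon=(\epsilon_1,\dots,\epsilon_n,u)^\top$. Decompose the residuals as
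$$\mathbf e^y=(1-\hat D)\boldsymbol\varepsilon+\mathbf e^\perp,\qquad \mathbf e^\perp\perp\boldsymbol\varepsilon,$$
and put
$$\hat v=\|\boldsymbol\varepsilon\|^2/N,\qquad \hat\tau^2=\|\mathbf e^\perp\|^2/N,\qquad \hat\rho^2=\sigma^2(1-\hat D)^2+\hat\tau^2 .$$
Here $\hat D=\boldsymbol\varepsilon^\top\mathbf X(\hat{\boldsymbol\theta}^y-\boldsymbol\beta)/\|\boldsymbol\varepsilon\|^2$ is a sample version of the degrees of freedom per observation.

**Theorem 1.** *Assume A1 and A2. The dimension, $\Sigma$, $\boldsymbol\beta$ and the estimator may vary arbitrarily with $n$.*

*(i) The conditional law of $(\hat D,\hat\tau)$ given $\boldsymbol\varepsilon$ depends only on $\hat v$. For each $u$ there is a standard normal $G$, independent of $(\hat v,\hat D,\hat\tau)$, such that*
$$e_N^y=(1-\hat D)u+\frac{\sigma\hat\tau}{\sqrt{\hat v}}\,G+\hat\rho\,o_p(1),\qquad Q^y=\hat\rho\,(z+o_p(1)).\tag{1}$$
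*The rates of the $o_p(1)$ terms depend only on $n$ and $\alpha$.*

*(ii) Fix $\sigma$. Suppose that $\mathbf e^{Y_N}\ne0$ with probability tending to one, and that the absolute cosine between $\mathbf e^{Y_N}$ and $(\epsilon_1,\dots,\epsilon_N)$ converges in probability to $r\in[0,1]$. Then*
$$\lim_{L\to\infty}\lim_{n\to\infty}E\,\mathrm{Leb}\big(\hat C\cap[\mu-L,\mu+L]\big)=\frac{2z\sigma}{r}.$$

Part (i) says that imputing a response at distance $u$ acts on $(\hat D,\hat\tau)$ like raising the noise variance to $\sigma^2+u^2/N$. If $\hat D$ is close enough to 1 at that variance, even a very distant trial value has an ordinary residual. We now make this precise for threshold ridge regression.

### 3.1 Conformalized threshold ridge regression

Let $\mathbf S=\mathbf X^\top\mathbf X/N$, and let $\eta(w)=w\mathbf 1\{|w|>a\}$ act coordinatewise. We consider
$$\hat{\boldsymbol\theta}^y=p^{-1/2}\,m(\mathbf S)\,\eta\big(\sqrt p\,g(\mathbf S)\mathbf X^\top\mathbf y/N\big).\tag{2}$$
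With the debiasing factor $d(\lambda)=1+h/(\lambda+h)$, the three choices of $(g,m)$ are:

| Estimator | $g(\lambda)$ | $m(\lambda)$ |
|---|---|---|
| Th: threshold ridge | $1/(\lambda+h)$ | $1$ |
| De: threshold, then debias ([MAD], equation (9)) | $1/(\lambda+h)$ | $d(\lambda)$ |
| ZP: debias, then threshold (Zhang & Politis) | $d(\lambda)/(\lambda+h)$ | $1$ |

Besides A1, we make the following assumptions.

**B1** $\Sigma=\mathbf I_p$ and $p/N=\gamma+O(n^{-1/2})$ with $\gamma\in(0,\infty)$.

**B2** The entries of $\mathbf b=\sqrt p\,\boldsymbol\beta$ are i.i.d. copies of a bounded variable $B$ with $EB^2>0$, independent of the design and the errors.

**B3** The constants $h>0$ and $a\ge0$ are fixed. Thus the ridge parameter is $Nh$ and the threshold is $a/\sqrt p$.

Here a positive fraction of the covariates is selected, which is outside the regime of the efficiency theorems in [MAD]. The estimation error is $O_p(1)$, so split conformal intervals for the same estimators have bounded length.

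Let $\lambda$ follow the Marchenko–Pastur law with ratio $\gamma$, so that $P(\lambda>0)=\min(1,1/\gamma)$. Abbreviate $g=g(\lambda)$ and $m=m(\lambda)$. For $v>0$ and $G$ independent of $B$, define
$$c=E[\lambda g],\qquad \ell=\gamma E[\lambda gm],\qquad \omega(v)^2=EB^2\,\mathrm{Var}(\lambda g)+\gamma v\,E[\lambda g^2],$$
$$W_v=cB+\omega(v)G,\qquad \kappa(v)=\frac{E[G\,\eta(W_v)]}{\omega(v)},\qquad D(v)=\ell\,\kappa(v).$$
If $f_v$ is the density of $W_v$, integration by parts gives
$$\kappa(v)=P(|W_v|>a)+a\{f_v(a)+f_v(-a)\}.\tag{3}$$
Writing $\kappa=\kappa(v)$, put $\chi=E[B\eta(W_v)]/EB^2-\kappa c$ and $\Delta=E(\eta(W_v)-\kappa W_v-\chi B)^2$. Finally, let
$$\tau(v)^2=v\kappa^2\{\gamma E(\lambda gm)^2-\ell^2\}+EB^2\,E[\lambda(1-\kappa\lambda gm-\chi m)^2]+\Delta\,E[\lambda m^2].\tag{4}$$

Since $\lambda gm=1-(h/(\lambda+h))^j$ with $j\in\{1,2\}$, we have $0<\ell<1$. The function $D$ is real analytic and tends to $\ell$ at infinity. Hence $D(v)=1$ has finitely many solutions above any positive number. By Cauchy–Schwarz on $\{\lambda>0\}$, the braces in (4) are positive, so $\tau>0$ at each solution. A solution is *simple* if $D'\neq0$ there.

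**Theorem 2.** *Assume A1 and B1–B3, with $\sigma$ fixed and $D(\sigma^2)\ne1$. Let $v_1<\dots<v_J$, $J\ge0$, be the solutions of $D(v)=1$ in $(\sigma^2,\infty)$, and suppose they are simple. Put $t_0=0$, $t_{\pm j}=\pm\sqrt{v_j-\sigma^2}$, and*
$$q_0=z\sqrt{\sigma^2+\frac{\tau(\sigma^2)^2}{(1-D(\sigma^2))^2}},\qquad q_{\pm j}=\frac{z\,\tau(v_j)}{2(v_j-\sigma^2)|D'(v_j)|}.$$
*There are random centers $y_j=\mu+\sqrt N\,t_j+O_p(1)$ such that, for every small $\delta>0$, with probability tending to one,*
$$\bigcup_{|j|\le J}\{y:|y-y_j|\le q_j-\delta\}\ \subset\ \hat C\ \subset\ \bigcup_{|j|\le J}\{y:|y-y_j|\le q_j+\delta\}.$$
*In particular, $\mathrm{Leb}(\hat C)\to2\sum_{|j|\le J}q_j$ in probability.*

In this sense $\hat C$ consists of $2J+1$ intervals. The distant intervals have vanishing probability of containing $Y_N$, but their lengths do not vanish. The central length is twice the limiting residual quantile *divided by* $|1-D(\sigma^2)|$. The next theorem describes what happens when this divisor is zero.

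**Theorem 3.** *Assume A1 and B1–B3. Suppose $D(v)=1$ has a solution and that the largest one, $v_*$, is simple. Let $\sigma^2=v_*+sN^{-1/3}$ with $s\in\mathbb R$ fixed, and define*
$$\mathcal K(G)=\Big\{\zeta\in\mathbb R:\ \Big|G+\frac{|D'(v_*)|}{\tau(v_*)}(\zeta^3+s\zeta)\Big|\le z\Big\}.$$
*There are standard normal variables $G^{(n)}$ such that*
$$\mathrm{Leb}\big(N^{-1/3}(\hat C-\mu)\ \triangle\ \mathcal K(G^{(n)})\big)=o_p(1).$$
*Moreover, for every positive sequence $L_n=o(n^{1/3})$,*
$$P\big([\mu-L_n,\mu+L_n]\subset\hat C\big)\to1-\alpha,\qquad P\big([\mu-L_n,\mu+L_n]\cap\hat C=\emptyset\big)\to\alpha .$$

Thus $N^{-1/3}\mathrm{Leb}(\hat C)$ converges in law to a positive, finite random variable. All observed responses lie within $O_p(\sqrt{\log n})$ of $\mu$. On their range, the procedure therefore behaves like a coin toss that returns everything with probability $1-\alpha$ and nothing otherwise. Restricting trial values to that range removes the distant intervals of Theorem 2 asymptotically, but does not repair this failure.

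It remains to decide when $D$ can reach 1.

**Theorem 4.** *Assume A1 and B1–B3. Parts (i) and (ii) hold for each of Th, De and ZP.*

*(i) If $\gamma\ge2$, then $D(v)\le\ell<1$ for all $v,h,a$ and all laws of $B$. Hence $\hat C$ is a single interval in the sense of Theorem 2. The same holds for every $\gamma$ if $B$ is symmetric and unimodal.*

*(ii) If $\gamma<2$ and $B$ is uniform on $\{-1,1\}$, there are $h,a>0$ for which $D(v)=1$ has solutions, all simple. If $v_*$ is the largest, then $\hat C$ has length of order $n^{1/3}$ at $\sigma^2=v_*$, and consists of three intervals for $\sigma^2$ slightly below $v_*$.*

*(iii) In the examples of (ii) for De, the estimator Th with the same $h,a,\sigma$ gives a single interval of bounded length.*

The ratio 2 comes from an inequality for hard thresholding (Lemma 5). When the mean squared signal is at most the noise variance, its degrees of freedom never exceed the number of coordinates.

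## 4 Numerical illustration

We evaluate the limiting formulas; these are not simulation results. Take $\gamma=1/2$, $B=\pm1$ and $a=0.9$, and let $h\downarrow0$. Then $c=1$, $\ell=1/2$ and $\omega(v)^2=v$. With $k=0.1/\sqrt v$, equation (3) becomes
$$D(v)=\tfrac12\big[\Phi(k)+\Phi(-19k)+9k\{\phi(k)+\phi(19k)\}\big].$$
The solutions of $D(v)=1$ are $\sqrt v\approx0.051$ and $\sqrt v\approx0.246$. As $\sigma$ decreases through these values, the number of intervals goes from one to three to five. At $\sigma=0.01$ they are as follows.

| Location $t_j$ | Half-length $q_j/z$ |
|---|---|
| $0$ | $0.014$ |
| $\pm0.050$ | $0.10$ |
| $\pm0.246$ | $0.69$ |

Here every coefficient is ten standard errors above the threshold, so the fit to the observed data is practically least squares. Nevertheless, the total length is more than 100 times that of the central interval.

## 5 Conclusion

The shape of the conformal set depends on the estimator's degrees of freedom at every noise level above the true one. Hard thresholding can raise them to the sample size, and the bias correction of [MAD] multiplies them by a constant between 1 and 2.

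The proofs of Theorems 2 and 3 use only that $w-\eta(w)$ has bounded variation. They therefore cover soft thresholding, for which $\kappa=P(|W_v|>a)\le1$ and the set never splits. We have not treated multiple solutions of $D(v)=1$ or non-Gaussian data, and the global description requires an isotropic design.

## A Lemmas and proofs

In Lemmas 1–4 we assume A1 and B1–B3, and allow $\sigma^2\to v_0\in(0,\infty)$. Put $\psi(w)=w-\eta(w)$. Write $T(t)$ and $Q(t)$ for $e_N^y$ and $Q^y$ at $y=\mu+\sqrt N\,t$.

**Lemma 1.** *Let $f$ be rational with no pole in $[0,\infty)$. Let $\boldsymbol\varepsilon,\boldsymbol\varepsilon'\in\mathbb R^N$ be independent of $(\mathbf X,\boldsymbol\beta)$, with norms $O_p(\sqrt N)$. Up to errors $O_p(n^{-1/2})$,*
$$\frac{\operatorname{tr}f(\mathbf S)}p=Ef(\lambda),\qquad \boldsymbol\beta^\top f(\mathbf S)\boldsymbol\beta=EB^2\,Ef(\lambda),\qquad \frac{\boldsymbol\varepsilon^\top\mathbf Xf(\mathbf S)\boldsymbol\beta}{N}=0,$$
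$$\frac{\boldsymbol\varepsilon^\top\mathbf Xf(\mathbf S)\mathbf X^\top\boldsymbol\varepsilon'}{N^2}=\gamma E[\lambda f(\lambda)]\,\frac{\boldsymbol\varepsilon^\top\boldsymbol\varepsilon'}N .$$

*Proof.* Let $\nu_\gamma$ be the Marchenko–Pastur law. By Bai & Silverstein (2004, Theorem 1.1), $\operatorname{tr}f(\mathbf S)-p\int f\,d\nu_{p/N}$ is tight for $f$ analytic near $[0,(1+\sqrt\gamma)^2]$. The integral is smooth in the ratio, because $\lambda\,\nu_\gamma(d\lambda)$ is the semicircle law with center $1+\gamma$ and radius $2\sqrt\gamma$. With B1, this proves the first claim.

We have $\|\mathbf S\|=O_p(1)$. The laws of $f(\mathbf S)$ and $\mathbf Xf(\mathbf S)\mathbf X^\top$ are invariant under orthogonal conjugation, and $\mathbf Xf(\mathbf S)\boldsymbol\beta$ is spherically symmetric. For a uniform unit vector $\mathbf o\in\mathbb R^k$,
$$\mathbf o^\top\mathbf A\mathbf o=\operatorname{tr}\mathbf A/k+O_p(\|\mathbf A\|/\sqrt k),\qquad \mathbf o^\top\mathbf a=O_p(\|\mathbf a\|/\sqrt k).\tag{5}$$
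The other claims follow, using polarization for the last. $\square$

Let $\boldsymbol\varepsilon^0=(\epsilon_1,\dots,\epsilon_n,0)^\top$ and $\boldsymbol\iota=(0,\dots,0,\sqrt N)^\top$. Let $\mathbf W$ have columns
$$\mathbf w_1=\sqrt p\,g(\mathbf S)\Big(\mathbf S\boldsymbol\beta+\frac{\mathbf X^\top\boldsymbol\varepsilon^0}N\Big),\quad \mathbf w_2=\sqrt p\,g(\mathbf S)\frac{\mathbf X^\top\boldsymbol\iota}N,\quad \mathbf w_3=\sqrt p\,m(\mathbf S)\frac{\mathbf X^\top\boldsymbol\iota}N .$$
The argument of $\eta$ in (2) is $\mathbf w(t)=\mathbf w_1+t\mathbf w_2$, and
$$T(t)=\mu+\sqrt N\big\{t-p^{-1}\mathbf w_3^\top\eta(\mathbf w(t))\big\}.\tag{6}$$

**Lemma 2.** *With probability tending to one, $\mathbf W=\mathbf b\hat{\mathbf c}^\top+\boldsymbol\Gamma\hat{\mathbf L}$. Here $\boldsymbol\Gamma$ is a $p\times3$ standard Gaussian matrix independent of $\mathbf b$, $\hat{\mathbf c}=(c,0,0)^\top+O_p(n^{-1/2})$, and*
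$$\hat{\mathbf L}^\top\hat{\mathbf L}=\begin{pmatrix}\omega(\sigma^2)^2&0&0\\0&\gamma E[\lambda g^2]&\ell\\0&\ell&\gamma E[\lambda m^2]\end{pmatrix}+O_p(n^{-1/2}).$$

*Proof.* Condition on $\mathbf b\ne0$, and let $\mathbf P$ project onto $\mathbf b^\perp$. If $\mathbf O$ is orthogonal and fixes $\mathbf b$, replacing $\mathbf X$ by $\mathbf X\mathbf O^\top$ preserves its law and maps $\mathbf W$ to $\mathbf O\mathbf W$. Hence $\mathbf P\mathbf W=\mathbf F(\mathbf W^\top\mathbf P\mathbf W)^{1/2}$, where $\mathbf F$ is a uniform orthonormal 3-frame in $\mathbf b^\perp$.

Realize this frame as $\mathbf F=\mathbf P\boldsymbol\Gamma(\boldsymbol\Gamma^\top\mathbf P\boldsymbol\Gamma)^{-1/2}$, and put
$$\hat{\mathbf L}=(\boldsymbol\Gamma^\top\mathbf P\boldsymbol\Gamma)^{-1/2}(\mathbf W^\top\mathbf P\mathbf W)^{1/2},\qquad \hat{\mathbf c}=(\mathbf W-\boldsymbol\Gamma\hat{\mathbf L})^\top\mathbf b/\|\mathbf b\|^2 .$$
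This gives the representation. Up to $O_p(n^{-1/2})$, Lemma 1 shows that $\mathbf W^\top\mathbf b/p=(cEB^2,0,0)^\top$ and that $\mathbf W^\top\mathbf P\mathbf W/p$ is the displayed matrix. To the same order, $\boldsymbol\Gamma^\top\mathbf P\boldsymbol\Gamma/p=\mathbf I_3$ and $\boldsymbol\Gamma^\top\mathbf b/p=0$. $\square$

**Lemma 3.** *Define $Z_n$ by*
$$T(t)=\sqrt N\,t\,\{1-D(\sigma^2+t^2)\}+Z_n(t).\tag{7}$$
*Fix $M$ and let $\delta_n\to0$. Then $\sup_{|t|\le M}|Z_n(t)|=O_p(1)$. Uniformly over $t,t'\in[-M,M]$ with $|t-t'|\le\delta_n$,*
$$Z_n(t)-Z_n(t')=o_p(1),\qquad \|\eta(\mathbf w(t))-\eta(\mathbf w(t'))\|^2=o_p(p).$$
*For fixed $t$ and $v=v_0+t^2$, the Gram matrix of $(\mathbf b,\mathbf w(t),\eta(\mathbf w(t)))$, divided by $p$, converges in probability to the second moment matrix of $(B,W_v,\eta(W_v))$.*

*Proof.* The rows $\xi_j\in\mathbb R^4$ of $(\mathbf b,\boldsymbol\Gamma)$ are i.i.d. Consider the functions $\vartheta^\top\xi$ and $\eta(\vartheta^\top\xi)$ for $\vartheta$ in a compact set. In the second family, require the three Gaussian coordinates of $\vartheta$ to have norm bounded away from zero. Let $\mathcal F$ be the class of products of two such functions.

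Linear functions form a VC-subgraph class, and composition with a monotone function preserves this property. The function $\psi$ is a difference of two bounded monotone functions. Sums and products preserve polynomial uniform covering bounds, and $\mathcal F$ has a square-integrable envelope $C(1+\|\xi\|^2)$. Therefore $\mathcal F$ is Donsker (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.10.20 and 2.5.2).

The argument of $\eta$ has a density, and $\eta$ has at most countably many discontinuities. By dominated convergence and compactness, the parametrization of $\mathcal F$ is uniformly continuous in $L^2$.

By Lemma 2, $w_j(t)=\vartheta_t^\top\xi_j$ and $w_{3j}=\vartheta'^\top\xi_j$, with $\vartheta_t$ affine in $t$. With probability tending to one, these random parameters lie in a fixed compact set of the above kind for all $|t|\le M$. The uniform law of large numbers and $L^2$-continuity give the two claims about $\eta(\mathbf w(t))$.

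For deterministic $\vartheta=(c_1,\mathbf l_1)$ and $\vartheta'=(c_2,\mathbf l_2)$, Gaussian regression gives
$$E[\vartheta'^\top\xi\;\eta(\vartheta^\top\xi)]=c_2E[B\,\eta(c_1B+\|\mathbf l_1\|G)]+\frac{\mathbf l_1^\top\mathbf l_2}{\|\mathbf l_1\|}E[G\,\eta(c_1B+\|\mathbf l_1\|G)].\tag{8}$$
This is a smooth function of $(c_1,c_2,\|\mathbf l_1\|^2,\mathbf l_1^\top\mathbf l_2)$ for $\mathbf l_1\neq0$. At $(\vartheta_t,\vartheta')$, these four arguments are polynomials in $t$. By Lemma 2, their coefficients differ by $O_p(n^{-1/2})$ from those of $(c,0,\omega(\sigma^2+t^2)^2,\ell t)$. Hence (8), evaluated there, differs from $tD(\sigma^2+t^2)$ by $O_p(n^{-1/2})$ in $C^1[-M,M]$.

The average $p^{-1}\mathbf w_3^\top\eta(\mathbf w(t))$ differs from (8) by $p^{-1/2}$ times the empirical process on $\mathcal F$. That process is bounded in probability and asymptotically equicontinuous over the whole class, so it may be evaluated at the random parameters. Since $\mu=O_p(1)$, equation (6) gives the claims about $Z_n$. $\square$

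The next lemma uses Theorem 1, whose proof is independent of this appendix.

**Lemma 4.** *(i) Fix $t$, and put $v=v_0+t^2$ and $\rho(v)^2=v_0(1-D(v))^2+\tau(v)^2$. At $u=\sqrt N\,t$ we have $\hat D\to D(v)$ and $\hat\tau\to\tau(v)$ in probability. For every $\delta_n\to0$,*
$$\sup_{|t'-t|\le\delta_n}|Q(t')-z\rho(v)|=o_p(1).$$
*(ii) We have $\sup_{t\in\mathbb R}Q(t)/(1+|t|)=O_p(1)$. For some constant $M$, with probability tending to one, $|T(t)|>Q(t)$ for all $|t|>M$.*

*Proof.* (i) By least squares, write $\eta(\mathbf w(t))=\hat\kappa\,\mathbf w(t)+\hat\chi\,\mathbf b+\mathbf r$ with $\mathbf r$ orthogonal to $\mathbf w(t)$ and $\mathbf b$. Lemma 3 gives $\hat\kappa\to\kappa$, $\hat\chi\to\chi$ and $\|\mathbf r\|^2/p\to\Delta$. With $\boldsymbol\varepsilon=\boldsymbol\varepsilon^0+t\boldsymbol\iota$ and $\mathbf H=\mathbf X(gm)(\mathbf S)\mathbf X^\top/N$,
$$\mathbf e^y=(\mathbf I-\hat\kappa\mathbf H)\boldsymbol\varepsilon+\mathbf X\{\mathbf I-\hat\kappa\,\mathbf S(gm)(\mathbf S)-\hat\chi\,m(\mathbf S)\}\boldsymbol\beta-p^{-1/2}\mathbf Xm(\mathbf S)\mathbf r .$$

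Condition on $(\mathbf b,\boldsymbol\varepsilon,\mathbf w(t))$, which determines $\hat\kappa,\hat\chi,\mathbf r$. The conditional law of $\mathbf X$ is invariant under $\mathbf X\mapsto\mathbf X\mathbf O^\top$ for orthogonal $\mathbf O$ fixing $\mathbf b$ and $\mathbf w(t)$. This map leaves the first two terms unchanged and replaces $\mathbf r$ by $\mathbf O^\top\mathbf r$ in the third. We may therefore take the direction of $\mathbf r$ to be uniform in a subspace of codimension two, conditionally independent of $\mathbf X$.

By (5), the third term has inner product $o_p(N)$ with $\boldsymbol\varepsilon$ and with the other two terms. Its squared norm is $N\Delta E[\lambda m^2]+o_p(N)$. Applying Lemma 1 to the first two terms, we obtain
$$\boldsymbol\varepsilon^\top\mathbf e^y/N\to v(1-\kappa\ell),\qquad \|\mathbf e^y\|^2/N\to v(1-\kappa\ell)^2+\tau(v)^2 .$$
Since $\hat v\to v$, this gives the limits of $\hat D$ and $\hat\tau$.

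Theorem 1(i), applied at every level $\alpha$, now shows that the empirical law of the absolute training residuals converges to that of $\rho(v)|G|$. By Lemma 3, moving from $t$ to $t'$ changes the training residual vector by $o_p(\sqrt n)$ in norm, uniformly for $|t'-t|\le\delta_n$. This changes the empirical law by $o_p(1)$ in the Lévy metric. The limiting law has a unique $(1-\alpha)$-quantile, which proves the claim about $Q$.

(ii) At least $\alpha N-1$ training residuals have absolute value at least $Q(t)$. Their total norm is at most $O_p(\sqrt n)(1+|t|)$, uniformly in $t$. This proves the first assertion. Substituting $\eta(w)=w-\psi(w)$ in (6) and using Lemma 1 gives, uniformly in $t$,
$$|T(t)|/\sqrt N\ge(1-\ell-o_p(1))|t|-\|\psi\|_\infty\sqrt{\gamma E[\lambda m^2]}-o_p(1).$$
Since $\ell<1$, the second assertion follows. $\square$

**Lemma 5.** *Let $U$ be independent of $G$, with $EU^2\le1$. For every $a\geq0$,*
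$$E\big[G(U+G)\mathbf 1\{|U+G|>a\}\big]\le1 .$$

*Proof.* The case $a=0$ is immediate, so let $a>0$. Define
$$k(u)=E[G(u+G)\mathbf 1\{|u+G|>a\}]-1=e^{-u^2/2}\int_{-a}^a\{wu\sinh(wu)-w^2\cosh(wu)\}\phi(w)\,dw .$$
It suffices to find $C\ge0$ with $k(u)\le C(u^2-1)$ for all $u$. Put $I_j=\int_{-a}^aw^{2j}\phi(w)\,dw$. Then
$$e^{u^2/2}k(u)=\sum_{j\ge0}(2jI_j-I_{j+1})\frac{u^{2j}}{(2j)!},\qquad I_{j+1}=(2j+1)I_j-2a^{2j+1}\phi(a).\tag{9}$$

*Case 1: $I_2\ge I_1$.* The sequence $(I_j)$ is log-convex, so $I_{j+1}\ge I_j$ for all $j\ge1$. The recursion in (9) gives $I_j\le(2j-1)!!\,I_1$ for $j\ge1$. Therefore
$$2jI_j-I_{j+1}\le(2j-1)(2j-1)!!\,I_1 .$$
This also holds for $j=0$, with $(-1)!!=1$. The right side is the coefficient of $u^{2j}/(2j)!$ in $I_1(u^2-1)e^{u^2/2}$. Thus $C=I_1$ works.

*Case 2: $I_2<I_1$.* By (9), $I_1<a^3\phi(a)$. The bound $\phi(w)\ge\phi(a)\{1+(a^2-w^2)/2\}$ gives $I_1\ge a^3\phi(a)(2/3+2a^2/15)$, so $a^2<5/2$. Consequently $I_{j+2}\le(2j+1)I_{j+1}$ for all $j\ge0$: for $j=0$ by assumption, and for $j\ge1$ because $I_{j+2}\le a^2I_{j+1}$.

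The even function $A(u)=e^{-u^2/2}\int_{-a}^aw^2\cosh(wu)\phi(w)\,dw$ therefore satisfies
$$e^{u^2/2}A'(u)=\sum_{j\ge0}\{I_{j+2}-(2j+1)I_{j+1}\}\frac{u^{2j+1}}{(2j+1)!}\le0\qquad(u\ge0).$$
Since $y\sinh y\le y^2\cosh y$, we get $k(u)\le(u^2-1)A(u)\le(u^2-1)A(1)$. $\square$

## B Proofs of theorems

*Proof of Theorem 1.* (i) Let $\mathbf O$ be an $N\times N$ orthogonal matrix. By A2, the map $(\mathbf X,\boldsymbol\varepsilon)\mapsto(\mathbf O\mathbf X,\mathbf O\boldsymbol\varepsilon)$ fixes $(\hat D,\hat\tau)$ and sends $\mathbf e^y$ to $\mathbf O\mathbf e^y$. Since $\mathbf O\mathbf X$ has the law of $\mathbf X$, the first assertion follows.

Using rotations that fix $\boldsymbol\varepsilon$, we may write $\mathbf e^\perp=\hat\tau\sqrt N\,\mathbf o$, where $\mathbf o$ is uniform on the unit sphere of $\boldsymbol\varepsilon^\perp$ given $(\boldsymbol\varepsilon,\hat D,\hat\tau)$. Put $\hat\sigma=\|\epsilon_{1:n}\|/\sqrt N$ and
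$$\mathbf f=\frac1{\|\boldsymbol\varepsilon\|}\Big(-u\frac{\epsilon_{1:n}}{\|\epsilon_{1:n}\|},\ \|\epsilon_{1:n}\|\Big),\qquad \tilde G=\sqrt N\,\mathbf o^\top\mathbf f .$$
The vector $\mathbf f$ is a unit vector in $\boldsymbol\varepsilon^\perp$. Together with $\boldsymbol\varepsilon$, it spans the plane containing $(\epsilon_{1:n},0)$ and the last coordinate axis. Hence
$$e_N^y=(1-\hat D)u+\frac{\hat\sigma\hat\tau}{\sqrt{\hat v}}\tilde G,\qquad \frac{\|e_{1:n}^y\|^2}N=\Big((1-\hat D)\hat\sigma-\frac{\hat\tau\tilde Gu}{\sqrt N\|\boldsymbol\varepsilon\|}\Big)^2+\hat\tau^2\Big(1-\frac{\tilde G^2}N\Big).$$

Let $G=\sqrt V\,\mathbf o^\top\mathbf f$ with an independent $V\sim\chi_n^2$. Then $G$ is standard normal and independent of $(\hat v,\hat D,\hat\tau)$. Since $\hat v\ge\hat\sigma^2$, the error in the first part of (1) is at most $\hat\rho\,|\tilde G-\sigma G/\hat\sigma|=\hat\rho\,o_p(1)$. The triangle inequality in $\mathbb R^2$ gives
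$$\big|\,\|e^y_{1:n}\|/\sqrt N-\hat\rho\,\big|\le\hat\rho\,\big(|\hat\sigma/\sigma-1|+2|\tilde G|/\sqrt N\big).$$

Finally, rotating only the $n$ training rows shows that $e^y_{1:n}$ is spherically symmetric. Thus $e^y_{1:n}=\|e^y_{1:n}\|\,\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_n)$. The relevant order statistic of the $|\xi_i|$ tends to $z$, which proves the second part of (1). All errors were bounded through variables whose marginal laws depend only on $n$ and $\alpha$.

(ii) Fix $u$. The $\chi_n^2$ density is unimodal with maximum $O(n^{-1/2})$. Therefore the laws of $\sigma^2\chi_n^2+u^2$ and $\sigma^2\chi_N^2$ differ by $o(1)$ in total variation. By (i), so do the laws of $(\hat v,\hat D,\hat\tau)$ at $y=\mu+u$ and at $y=Y_N$.

At $y=Y_N$, the squared cosine is $(1-\hat D)^2\hat v/\{(1-\hat D)^2\hat v+\hat\tau^2\}$, and $\hat v\to\sigma^2$. Hence at $y=\mu+u$ we have $\sigma|1-\hat D|/\hat\rho\to r$ and $\hat\tau/\hat\rho\to\sqrt{1-r^2}$. By (1) and the symmetry of $G$,
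$$P(\mu+u\in\hat C)\to P\big(|ru/\sigma+\sqrt{1-r^2}\,G|\le z\big)$$
for all but at most two values of $u$. Integrate over $[-L,L]$ using Fubini's theorem and dominated convergence. The integral of the limit over $\mathbb R$ is $2z\sigma/r$, read as $\infty$ when $r=0$. $\square$

*Proof of Theorem 2.* Put $v_0=\sigma^2$ and $F(t)=t\{1-D(\sigma^2+t^2)\}$. The zeros of $F$ are exactly the $t_j$. They are simple, since
$$F'(0)=1-D(\sigma^2),\qquad F'(t_j)=-2t_j^2D'(v_{|j|})\quad(j\ne0).$$
By Lemma 4(ii), it suffices to consider $|t|\le M$. There $Q=O_p(1)$ uniformly, and $|F(t)|\ge c_0\min_j|t-t_j|$ for some $c_0>0$. By (7), with probability tending to one, every $t$ with $|T(t)|\le Q(t)$ is within $(\log n)/\sqrt N$ of some $t_j$.

Uniformly for $|w|\le\log n$, Lemmas 3 and 4 give
$$T(t_j+w/\sqrt N)=F'(t_j)w+Z_n(t_j)+o_p(1),\qquad Q(t_j+w/\sqrt N)=z\rho(v_{|j|})+o_p(1).$$
Both inclusions follow, with $y_j=\mu+\sqrt N\,t_j-Z_n(t_j)/F'(t_j)$ and $q_j=z\rho(v_{|j|})/|F'(t_j)|$. $\square$

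*Proof of Theorem 3.* Apply the lemmas with $v_0=v_*$. Since $D<1$ on $(v_*,\infty)$ and $v_*$ is simple, $D'(v_*)<0$. Put $y=\mu+N^{1/3}\zeta$, so that $t=N^{-1/6}\zeta$ and
$$\sigma^2+t^2-v_*=N^{-1/3}(s+\zeta^2).$$

By Lemma 4(ii), we may restrict attention to $|t|\le M$. On $[v_*,v_*+M^2+1]$ we have $1-D(v)\ge c_0(v-v_*)$ for some $c_0>0$. For $\zeta^2\ge2|s|$, equation (7) therefore gives $|T(t)|\ge c_0|\zeta|^3/2-O_p(1)$, while $Q(t)=O_p(1)$, both uniformly. Hence $N^{-1/3}(\hat C-\mu)$ is bounded in probability.

Theorem 1(i) at $u=0$ and Lemma 4 give $Z_n(0)=T(0)=\tau(v_*)G^{(n)}+o_p(1)$, with $G^{(n)}$ standard normal. By Taylor expansion and Lemmas 3 and 4, uniformly for bounded $\zeta$,
$$T(t)=\tau(v_*)G^{(n)}+|D'(v_*)|(\zeta^3+s\zeta)+o_p(1),\qquad Q(t)=z\tau(v_*)+o_p(1).\tag{10}$$
On a bounded range, the symmetric difference is thus contained in the set where this cubic is within $o_p(1)$ of $\pm z\tau(v_*)$. Factoring over $\mathbb C$ shows that a cubic with fixed leading coefficient is within $\delta$ of a given value on a set of measure $O(\delta^{1/3})$. Since $\mathcal K(G^{(n)})$ is also bounded in probability, the first claim follows.

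If $|y-\mu|\le L_n$, then $\zeta=o(1)$. By (10), outside an event of vanishing probability, all such $y$ are accepted when $|G^{(n)}|<z$ and all are rejected when $|G^{(n)}|>z$. $\square$

*Proof of Theorem 4.* (i) Let $\gamma\ge2$. Cauchy–Schwarz on $\{\lambda>0\}$ gives $c^2\le E(\lambda g)^2/\gamma$. Hence $\mathrm{Var}(\lambda g)\ge(\gamma-1)c^2\ge c^2$, and $U=cB/\omega(v)$ satisfies $EU^2\le1$. Lemma 5, with threshold $a/\omega(v)$, gives $\kappa(v)\le1$.

If $B$ is symmetric and unimodal, then so is $W_v$, because convolution preserves this property. Thus $2af_v(a)\le P(|W_v|\le a)$, and (3) again gives $\kappa\le1$. In both cases Theorem 2 applies with $J=0$.

(ii) Take $a=kc$ for a constant $k>0$. Then $\kappa(v)=\Psi_k(c/\omega(v))$, where
$$\Psi_k(u)=E[G(u+G)\mathbf 1\{|u+G|>ku\}].$$
This function is analytic on $(0,\infty)$, tends to 1 at zero, and does not depend on $h$.

As $h\downarrow0$, both $\lambda g$ and $\lambda gm$ increase to $\mathbf 1\{\lambda>0\}$. Thus $\ell\to\min(\gamma,1)$ and $c/\omega(0)\to u_0$, where $u_0=\infty$ for $\gamma\le1$ and $u_0=(\gamma-1)^{-1/2}$ otherwise. We can choose $k$ and $u_1<u_0$ with $\min(\gamma,1)\Psi_k(u_1)>1$, as follows.

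- If $\gamma\le1$, take $k=1$. By (3), $\Psi_1(u)\ge u\phi(0)$, so any large $u_1$ works.
- If $1<\gamma<2$, take $u_1\in(1,u_0)$. Expanding (3) gives $\Psi_k(u_1)=1+\frac23(ku_1)^3(u_1^2-1)\phi(u_1)+O(k^5)$, so any small $k$ works.

For all small $h$, we then have $u_1=c/\omega(v)$ for some $v>0$, and $D(v)>1$ there. Since $D(\infty)<1$, the equation $D=1$ has a solution.

The nonconstant analytic function $\Psi_k$ has at most countably many critical values, and $\ell$ is strictly decreasing in $h$. Choose a small $h$ for which $1/\ell$ is not a critical value. Since $v\mapsto c/\omega(v)$ has nonzero derivative, all solutions are then simple. Apply Theorem 3 with $s=0$, and Theorem 2 with $J=1$.

(iii) Th and De have the same $g$, and hence the same $\kappa$. Since $1<d(\lambda)<2$ for $\lambda>0$, we have $D_{\rm Th}=\pi D_{\rm De}$ for a constant $\pi\in(1/2,1)$. Now $D_{\rm De}\le1$ on $[v_*,\infty)$. By continuity, $D_{\rm Th}<1$ on $[v_*-\delta,\infty)$ for some $\delta>0$. Theorem 2 therefore applies to Th with $J=0$. $\square$
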